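\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calG}{\mathcal G}
\newcommand{\barG}{\overline{\mathcal G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MC}{\operatorname{MCerr}}
\newcommand{\SMC}{\operatorname{SMCerr}}

\title{Online Multiclass Multicalibration Beyond Affine Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Huang, Morgenstern, Roth and Zhang showed that online multicalibration over $n$ classes admits error $\widetilde O(n^{1/(s+2)}T^{(s+1)/(s+2)})$ when the conditional means lie in an unknown affine subspace of dimension $s$. We determine the optimal rate when no such subspace need exist. Let $D_j$ be the total $\ell_1$ distance from the means to the best affine subspace of dimension $j$. A polynomial-time algorithm that is told none of these numbers has error
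\[
\widetilde O\Bigl(\max_{j\ge0}\,(nT\,D_0D_1\cdots D_{j-1})^{1/(j+2)}\Bigr).
\]
For $T\ge n$, this is minimax optimal up to logarithmic factors for every profile $D_0\ge D_1\ge\cdots$, even with categorical outcomes. In particular, the price of means at distance $\rho$ from a subspace falls from $T\sqrt\rho$ to at most $T\rho$. The same algorithm follows subspaces that change over time, controls the stronger swap error, and improves the logarithmic factor of the original theorem.
\end{abstract}

\section{Introduction}

A forecaster sees a context and announces a probability vector over $n$ outcomes. It is multicalibrated if its forecasts are unbiased conditional on their own value, within each group of contexts from a given family \citep{hkrr}. Against an adversary, the best possible error over $T$ rounds is close to linear in $T$ unless $n$ is very small.

\citet{source} showed that geometry can remove this obstacle. If the conditional means of the outcomes have affine dimension $s$, their algorithm has error
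\[
R_s:=n^{1/(s+2)}T^{(s+1)/(s+2)}
\]
times a squared logarithm. Affine dimension is fragile, however. Changing $n$ rounds of an i.i.d.\ sequence can raise it from $0$ to $n-1$. Their robust bound adds $T\sqrt\rho$, where $\rho$ is the \emph{largest} distance from a mean to the low-dimensional set, so it does not help in this example. This leaves a question.

\begin{quote}\itshape
What is the optimal multicalibration error when the means are only approximately low-dimensional, and can an efficient algorithm attain it without knowing their geometry?
\end{quote}

We show that the answer is the product formula in the abstract. Theorem~\ref{thm:upper} attains it, and Theorem~\ref{thm:lower} matches it for every profile. The table gives some consequences for $T\ge n$, and for $T\ge nJ$ in the last row. Here $L$ is logarithmic in $T$, the number of groups and the inverse failure probability. Logarithms are omitted below the first row.

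\begin{center}\small
\begin{tabular}{lll}
\hline
Conditional means & \citet[Thm.~1, Rem.~1]{source} & This paper\\
\hline
affine dimension $s$ & $(L+\log n)^2R_s$ & $LR_s$\\
within $\rho$ of dimension $s$ & $R_s+T\sqrt\rho$ & $R_s+T\rho$\\
dimension $s$, except on $k\ge n$ rounds & $R_{n-1}$ & $R_s+k$\\
$J$ intervals, each of dimension $s$ & $R_{\min\{J(s+1),n\}-1}$ & $J^{1/(s+2)}R_s$\\
\hline
\end{tabular}
\end{center}

The square root in $T\sqrt\rho$ arises because the earlier algorithm compares forecasts by logarithmic loss, and hence in Hellinger distance. We work in $\ell_1$ directly and learn \emph{directions}. A short list of vectors defines a norm and a partition of the simplex into convex cells, in which the norm controls the rounding error. When the rounding error grows large, a trace argument finds a signed sum of past forecasts outside the unit ball, and we add it to the list. The subset sums of the list are then well separated. They also stay close to the subspaces that approximate the means. Together these facts limit the list to $O(\log T)$ vectors.

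\subsection{Related work}

\paragraph{Instance-adaptive calibration.}
The closest work is \citet{source}. We take from it the model, the idea of learning the prediction range from averages, and the use of observed error to reject a resolution. Its appendix also gives bounds in terms of Hellinger packing numbers, which again require every mean to lie near a convex set. For binary marginal calibration, the bound $\widetilde O(\sqrt T+(TD_0)^{1/3})$ is due to \citet{liu}, and the bound $\widetilde O(\sqrt{JT})$ for $J$ stationary intervals is due to \citet{scalar}. Both are cases of our bound with $n=2$. The latter paper also treats binary multicalibration and exploits scores that the groups can represent, which we do not. The high-dimensional algorithms of \citet{peng} and \citet{fm} concern worst-case marginal calibration.

\paragraph{Prediction rules.}
Our prediction rule is a form of defensive forecasting \citep{vts}. Each round solves an expected variational inequality by a no-regret algorithm, as in \citet{nrrx} and \citet{fp}. Bias bounds that scale with the square root of a cell's count appear in \citet{nrrx} and \citet{hlss}. Swap multicalibration was introduced by \citet{gkr}. Our contribution is the construction and analysis of the cells.

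\paragraph{Geometric and online tools.}
We use barycentric spanners \citep{ak}, the passage from widths to entropy of \citet{lorentz}, and a restart schedule in the style of \citet{luby}. The sharper bound for exact subspaces uses the potential of online ridge regression \citep{aw,vovk}. Its rule for opening forecasts is modeled on online facility location \citep{meyerson} and on the splitting threshold of \citet{scalar}.

\paragraph{Lower bounds.}
The grid of means and the Walsh groups in our lower bound come from \citet{clnr}, whose construction \citet{source} adapted to affine dimension. We use unequal side lengths and categorical outcomes, and we prevent cancellation of noise by sign patterns in time. This takes polynomially many groups, whereas those papers need only polylogarithmically many.

\section{Problem and results}

\subsection{Online multicalibration}

Fix $T\ge1$, $n\ge2$ and $\delta\in(0,1)$. Let $\Delta\subset\R^n$ be the probability simplex and $q_0$ its uniform point. Unmarked norms and distances are in $\ell_1$. The letters $C,c$ denote positive universal constants. A finite family $\calG$ of groups $g:\mathcal X\to[0,1]$ is given, and $\barG$ is $\calG$ together with the constant group $1$.

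The protocol is that of \citet{source}. In round $t$ the learner sees $x_t$, commits to a distribution, draws a prediction $p_t\in\Delta$ from it, and sees $y_t\in\Delta$. Let $\mathcal F_t^-$ contain everything before the draw, including the learner's state. The adversary is adaptive, but given $\mathcal F_t^-$ the outcome is independent of the learner's fresh randomness. Write $\mu_t=\E[y_t\mid\mathcal F_t^-]$. For a set $I$ of rounds, define
\[
\MC(I)=\max_{g\in\calG}\sum_v\Bigl\|\sum_{t\in I:p_t=v}g(x_t)(y_t-v)\Bigr\|,\qquad
\SMC(I)=\sum_v\max_{g\in\barG}\Bigl\|\sum_{t\in I:p_t=v}g(x_t)(y_t-v)\Bigr\|.
\]
The swap error $\SMC$ is at least $\MC$. It is subadditive over disjoint sets of rounds, and one round changes it by at most $2$. Throughout,
\[
L=\ln(22T^2|\barG|/\delta),\qquad m=n+L,\qquad K=4\lceil\log_2(4T)\rceil .
\]

\subsection{Adaptation to the deviation profile}

\begin{definition}[Deviation profile]
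For a nonempty interval $I\subseteq[T]$ and an integer $j\ge0$, let
\[
D_j(I)=\min_{A}\sum_{t\in I}\dist(\mu_t,A),\qquad
\Phi(I)=\max_{j\ge0}\Bigl(n|I|\prod_{i=0}^{j-1}D_i(I)\Bigr)^{1/(j+2)},
\]
where $A$ ranges over affine subspaces of $\R^n$ of dimension at most $j$.
\end{definition}

We have $2|I|\ge D_0(I)\ge D_1(I)\ge\cdots$, and $D_j(I)=0$ for $j\ge n-1$. The term $j=0$ of $\Phi(I)$ is $\sqrt{n|I|}$.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an algorithm with inputs $T,n,\delta,\calG$ that uses $\operatorname{poly}(T,n,|\calG|)$ exact real operations and has the following property. Against every adaptive adversary, both of these statements hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item For every partition of $[T]$ into intervals $I_1,\dots,I_J$,
\[
\SMC([T])\le CL^{15/2}\sum_{i=1}^J\Phi(I_i).
\]
\item If $s$ is the affine dimension of the realized means $\mu_1,\dots,\mu_T$, then
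\[
\SMC([T])\le C(n+L)^{1/(s+2)}T^{(s+1)/(s+2)}+CL\sqrt{(s+1)nT}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
On the same event:
\begin{enumerate}[label=(\roman*)]
\item If the means have affine dimension $s$, then $\SMC([T])\le CLR_s$.
\item For every $s$, every partition into $J\le T/n$ intervals, and all affine subspaces $A_1,\dots,A_J$ of dimension at most $s$,
\[
\SMC([T])\le CL^{15/2}\Bigl(J^{1/(s+2)}R_s+\sum_{i=1}^J\sum_{t\in I_i}\dist(\mu_t,A_i)\Bigr).
\]
\end{enumerate}
\end{corollary}

Part (i) implies Theorem~1 of \citet{source} and saves a logarithm. Part (ii) improves their Remark~1 by polynomial factors, at the cost of a higher power of $L$, which we have not optimized.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $T\ge n\ge2$ and $2T\ge c_0\ge\dots\ge c_{n-2}\ge0$. There is an instance with deterministic contexts, independent categorical outcomes and $O(T^4)$ binary groups, such that $D_j([T])\le c_j$ for all $j\le n-2$ and every forecaster has
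\[
\E\,\MC([T])\ge\frac{c}{\log^2(T+1)}\max_{0\le j\le n-1}(nT\,c_0\cdots c_{j-1})^{1/(j+2)}.
\]
\end{theorem}

Thus the case $J=1$ of Theorem~\ref{thm:upper}(a) is optimal up to logarithms for group families of polynomial size. We do not claim that the sum over intervals is always optimal.

\section{The algorithm}

The algorithm has two parts. The \emph{frame forecaster} gives bound (a), and the \emph{center forecaster} gives bound (b). Each round goes to the forecaster whose own past rounds have the smaller swap error, with ties broken in a fixed way. A forecaster ignores the rounds it does not receive. When we discuss one of them, sums and round counts refer to its own rounds.

\subsection{Prediction rule}

In each round a forecaster has a rule that assigns every point of $\Delta$ to a \emph{cell}. Each cell $b$ has a fixed label $p_b\in\Delta$. The forecaster draws a \emph{raw forecast} $z_t\in\Delta$ and announces the label of its cell. We write $t\in b$ if round $t$ used $b$, and $N_b$ for the number of such rounds so far. Cells are numbered in order of first use, and every unused cell provisionally carries the next number.

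Let $r_t$ denote either $y_t-z_t$ or $\mu_t-y_t$. A \emph{bet on $r$} is a positive adapted process with $W_0=1$ and
\[
W_t\le W_{t-1}\bigl(1+\langle\theta_t(z_t),r_t\rangle\bigr),
\]
where the function $\theta_t:\Delta\to[-1,1]^n$ is determined by the past and $x_t$. An average of bets is a bet, whose function is the average of theirs weighted by their current values.

To \emph{steer} a bet on $y-z$, put $H=\lceil2T^2\ln n\rceil$ and compute the points of $\Delta$ given by
\[
z^1=q_0,\qquad z^{l+1}_i\propto z^l_i\exp\bigl(\sqrt{2\ln n/H}\;\theta_t(z^l)_i\bigr).
\]
Then draw $z_t$ uniformly from $z^1,\dots,z^H$.

We use two bets. Let $S_{b,g}(r)=\sum_{t\in b}g(x_t)r_t$ and $\eta_N=\sqrt{m/N}$. The \emph{cell bet} is the average of
\[
\exp\bigl(\eta_N\langle\sigma,S_{b,g}(r)\rangle-2\eta_N^2N_b\bigr)
\quad\text{over } b,N\in[T],\ g\in\barG,\ \sigma\in\{\pm1\}^n .
\]
The \emph{regression bet} is $\exp((\Psi_t(r)-8\Gamma_t)/16)$, where $\Gamma_t=\ln\det(\mathrm{Id}+\frac1{16}\sum_{\tau\le t}z_\tau z_\tau^{\top})$ and
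\[
\Psi_t(r)=\max_{Q\in\R^{n\times n}}\Bigl\{\sum_{\tau\le t}\bigl(4\langle r_\tau,Qz_\tau-z_\tau\rangle-\|Qz_\tau-z_\tau\|_2^2\bigr)-16\|Q\|_F^2\Bigr\}.
\]
The frame forecaster steers its cell bet. The center forecaster steers the average of its cell bet and its regression bet. Appendix~\ref{app:bets} checks that these are bets and proves the next lemma, which is the only probabilistic step of the upper bound.

\begin{lemma}[Common event]\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold at all times.
\begin{enumerate}[label=(\roman*)]
\item For both forecasters and all $b,g$, $\|S_{b,g}(y-z)\|\le3\sqrt{mN_b}$.
\item For the frame forecaster and all $b,g$, $\|\sum_{t\in b}g(x_t)(z_t-\mu_t)\|\le6\sqrt{mN_b}$.
\item For the center forecaster, $\Psi_t(y-z)+\Psi_t(\mu-y)\le16\Gamma_t+32L$.
\end{enumerate}
\end{lemma}

\subsection{Discovering directions}\label{sec:frame}

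\paragraph{Frames.}
A \emph{frame} consists of a scale $\gamma\ge1$, an anchor $a\in\Delta$, and $k<K$ generators $u_1,\dots,u_k\in\R^n$, each with coordinate sum zero. Let $U$ be their span and $d=\dim U$. Appendix~\ref{app:frame} computes a linear map $F:\R^n\to\R^d$ with
\begin{equation}\label{eq:F}
\|Fx\|_2\le\|x\|\quad(x\in\R^n),\qquad \|u\|\le2K\|Fu\|_2\quad(u\in U).
\end{equation}
Then $P=(F|_U)^{-1}F$ is a projection onto $U$ with $\|Px\|\le2K\|x\|$.

Run Gram--Schmidt on $Fu_1,\dots,Fu_k$, always choosing the vector with the longest remaining component. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be these lengths. Rotate $\R^d$ so that the resulting basis is the standard one, and write $F=(f_1,\dots,f_d)$. Then $|f_j(u_i)|\le\lambda_j$ for all $i,j$. With $M_j=\lceil\lambda_j/\gamma\rceil$, the \emph{frame norm} is
\[
\|x\|_*=\max\Bigl\{\frac{\|x-Px\|}{3K\gamma},\ \max_{j\le d}\frac{|f_j(x)|}{K\gamma M_j}\Bigr\}.
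\]

\paragraph{Cells.}
For $h\ge0$, let $B_h\subset\R^d$ be the box defined by the $2d$ inequalities $\pm w_j\le2^hK\gamma M_j/T$. Partition it into sub-boxes by cutting side $j$ into $M_j$ equal intervals. The cell of $z\in\Delta$ is specified by three things:
\begin{itemize}[nosep]
\item the least $h$ with $F(z-a)\in B_h$;
\item if $h\ge1$, the first inequality of $B_{h-1}$ that $F(z-a)$ violates;
\item the sub-box of $B_h$ that contains $F(z-a)$.
\end{itemize}
Let $\hat x\in U$ be the point that $F$ maps to the midpoint of this sub-box. The label is the positive part of $a+\hat x$, normalized to sum to one. When $d=0$, we have $P=0$ and a single cell with label $a$.

\paragraph{Trials.}
The frame forecaster runs a sequence of \emph{trials}. Each has a fixed scale $\gamma$, chosen in Section~\ref{sec:scale}, and starts with no generators. Rounds $2^i,\dots,2^{i+1}-1$ of a trial form its \emph{phase} $i$. The anchor is $q_0$ in phase $0$. In a later phase it is the average raw forecast of the preceding phase.

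An \emph{epoch} ends when a phase ends or a generator is added. Each epoch uses the cells of the current frame, regarded as new cells. After every round, the trial takes these steps.
\begin{enumerate}
\item For each used cell $b$ of the current epoch, form $Z_{b,g}=\sum_{t\in b}g(x_t)(z_t-a)$ for $g\in\barG$. Let $Z_b$ be one of these vectors with the largest frame norm.
\item Choose a linear functional $\xi_b$ with $|\xi_b(\cdot)|\le\|\cdot\|_*$ and $\xi_b(Z_b)=\|Z_b\|_*$. It can be read off from the definition of the norm.
\item If some $b$ has $\sum_{b'}|\xi_b(Z_{b'})|>1$, choose one such $b$ and add the generator
\[
u=\sum_{b'}\sgn(\xi_b(Z_{b'}))\,Z_{b'} .
\]
Both sums run over the used cells of the current epoch.
\item Stop the trial if it now has $K$ generators, or if the swap error of its rounds exceeds $30K^{9/2}\gamma$.
\end{enumerate}
A trial has at most $2K$ epochs. A new generator satisfies $\|u\|_*\ge\xi_b(u)>1$ in the frame that produced it.

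\subsection{Discovering centers}

The center forecaster keeps a set of centers, initially $\{q_0\}$. Each center is the label of one cell, and a raw forecast is assigned to the nearest center, with ties going to the oldest. Let $\ell_t=\|z_t-p_t\|$. After round $t$, the point $z_t$ becomes a center if $\ell_t>0$ and
\[
\#\{\tau\le t:\|z_\tau-z_t\|\le\ell_t/8\}\ge m/\ell_t^2 .
\]

\section{Bounding the calibration error}

Work on $\mathcal E$. By Lemma~\ref{lem:event}(i) and subadditivity, the rounds in any collection of cells have swap error at most
\begin{equation}\label{eq:split}
\underbrace{3\sum_b\sqrt{mN_b}}_{\text{noise}}+\underbrace{\sum_b\max_{g\in\barG}\Bigl\|\sum_{t\in b}g(x_t)(z_t-p_b)\Bigr\|}_{\text{rounding}} .
\end{equation}

\subsection{The frame norm controls rounding}

The cells of a frame can have large diameter, since they do not constrain directions in the kernel of $F$. We use their convexity instead: a weighted average of raw forecasts from one cell stays in that cell.

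\begin{lemma}[Frames]\label{lem:frame}
Every frame has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\|x-\sum_i\epsilon_iu_i\|\le\gamma$ for some $\epsilon\in[-1,1]^k$, then $\|x\|_*\le1$. In particular, $\|x\|_*\le\|x\|/\gamma$ for all $x$.
\item Each cell $b$ is convex, and its points satisfy $\|z-p_b\|\le14K^{5/2}\gamma\,(\|z-a\|_*+1/T)$.
\item Suppose that for each $j\ge0$ there are $\omega_j\ge1$ and a linear subspace $V_j$ of dimension at most $j$ with $\sum_i\dist(u_i,V_j)\le\gamma\omega_j/2$. Then there are at most $K^2\prod_{j\ge0}\omega_j$ cells.
\end{enumerate}
\end{lemma}

\subsection{Small deviations limit discovery}

The cell sums $Z_{b,g}$ inherit the deviation profile of the means, up to noise. So do the generators, since they come from disjoint sets of rounds. Lemma~\ref{lem:frame}(iii) then bounds the number of cells, which in turn bounds the noise. Appendix~\ref{app:trial} runs this argument by induction over epochs. Put $\Lambda=\sqrt{K^3m/n}$, so that $\Lambda=O(L^2)$.

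\begin{lemma}[A large enough scale survives]\label{lem:trial}
On $\mathcal E$, let $I\subseteq[T]$ be any interval. A trial that begins in $I$ and has scale $\gamma\ge256\Lambda\Phi(I)$ does not stop at any round of $I$.
\end{lemma}

\subsection{An exact subspace attracts the raw forecasts}

When the means lie in a subspace, the regression bet keeps the raw forecasts close to it in total squared distance. Few centers are then opened. Appendix~\ref{app:center} proves the resulting bound.

\begin{lemma}[Center forecaster]\label{lem:center}
On $\mathcal E$, if $\mu_1,\dots,\mu_T$ have affine dimension $s$, then at all times the swap error of the center forecaster is at most $Cm^{1/(s+2)}T^{(s+1)/(s+2)}+CL\sqrt{(s+1)nT}$.
\end{lemma}

\section{Choosing the scale}\label{sec:scale}

Trial number $i$ uses as its scale $\gamma_i$ the largest power of two dividing $i$. The scales are thus $1,2,1,4,1,2,1,8,\dots$. This completes the algorithm.

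\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\mathcal E$ and fix a partition. For one of its intervals $I$, let $\gamma(I)$ be the least power of two that is at least $256\Lambda\Phi(I)$. Among any $\gamma(I)$ consecutive trials, one has scale at least $\gamma(I)$. If that trial begins in $I$, it is the last to do so, by Lemma~\ref{lem:trial}. Hence at most $\gamma(I)$ trials begin in $I$, and the total number $N$ of trials is at most $512\Lambda\sum_i\Phi(I_i)$. Since also $N\le T$,
\[
\sum_{i\le N}\gamma_i\le\sum_{0\le h\le\log_2N}2^h\lfloor N/2^h\rfloor\le KN .
\]
The error of trial $i$ never exceeds $30K^{9/2}\gamma_i+2$. So at all times the frame forecaster has error at most $32K^{11/2}N\le CL^{15/2}\sum_i\Phi(I_i)$.

Suppose that one forecaster has error at most $B$ at all times. The other receives a round only when its own error is at most $B$, so its error never exceeds $B+2$. The total is at most $2B+2$. Applying this to the frame forecaster gives (a). Applying it to the center forecaster gives (b), by Lemma~\ref{lem:center}. Appendix~\ref{app:bets} counts the operations.
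\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) If $T\le ne^{s+2}$, the trivial bound $2T$ is at most $2eR_s$. Otherwise $R_s/\sqrt{nT}=(T/n)^{s/(2s+4)}\ge e^{s/2}\ge\sqrt{s+1}$. Now use (b) and $n+L\le2nL$.

(ii) Let $|I|=\ell$. Term $j$ of $\Phi(I)$ is at most $(n\ell(2\ell)^j)^{1/(j+2)}$, which is monotone in $j$. For $j>s$, term $j$ is also at most a weighted geometric mean of term $s$ and $D_s(I)$. Thus
\[
\Phi(I)\le\sqrt{n\ell}+2n^{1/(s+2)}\ell^{(s+1)/(s+2)}+D_s(I).
\]
Sum over the intervals, using concavity in $\ell$ and $\sqrt{nJT}\le J^{1/(s+2)}R_s$.
\end{proof}

\section{Matching lower bound}\label{sec:lower}

\paragraph{A grid with unequal sides.}
Let $\phi$ be the maximum in Theorem~\ref{thm:lower}, attained at $j=s$. Then $\sqrt{nT}\le\phi\le2T$. If $s\ge1$, comparison with term $s-1$ gives $\phi^{s+2}\le\phi^{s+1}c_{s-1}$. Hence $c_j\ge\phi$ for all $j<s$, and
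\[
\prod_{j<s}\frac{c_j}{\phi}=\frac{\phi^2}{nT}\in[1,2T].
\]
Let $M\le4T$ be the least power of two that is at least $\phi^2/(nT)$. Round each factor above up to a power of two, and then reduce the last factors until the product is $M$. This gives $M=m_1\cdots m_d$, with $0\le d\le\min\{s,\log_2M\}$ and powers of two $2\le m_j\le2c_{j-1}/\phi$.

Set $\epsilon=\phi/(8(d+1)T)$. For $k$ in the grid $\prod_{j\le d}\{0,\dots,m_j-1\}$, define
\[
\mu(k)=\frac{q_0+e_n}2+\epsilon\sum_{j=1}^dk_j(e_j-e_n),
\]
where $e_1,\dots,e_n$ are the vertices of $\Delta$. Let $k(t)$ cycle through the grid. The context is $x_t=t$, and $y_t$ is an independent categorical draw with mean $\mu(k(t))$.

We have $\epsilon m_j\le c_{j-1}/(4(d+1)T)\le1/(2(d+1))$. So $\mu(k)\in\Delta$, with all coordinates in $[\frac1{2n},1-\frac1{2n}]$. Setting $k_i=0$ for all $i>j$ shows that $D_j([T])\le2T\sum_{i>j}\epsilon m_i\le c_j$.

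\paragraph{Groups.}
We use two families of sign functions $\chi:[T]\to\{\pm1\}$. The first contains, for each $j\le d$, all $m_j$ Walsh functions of $k_j(t)$, that is, the parities of subsets of its bits. The second is a four-wise independent family of size at most $16T^4$. It is obtained by taking one bit of the value of each polynomial of degree at most three over the field of size $2^{\lceil\log_2T\rceil}$. Both level sets of each $\chi$ are groups, so
\begin{equation}\label{eq:chi}
\sum_v\Bigl\|\sum_{t:p_t=v}\chi(t)(y_t-v)\Bigr\|\le2\MC([T]).
\end{equation}
The first family forces the forecaster to distinguish the grid points. The second makes it pay for the noise at each of them. Appendix~\ref{app:lower} proves both statements.

\appendix

\section{The prediction rule}\label{app:bets}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
\textbf{Step 1. Bets stay bounded.}
Hold each bet constant on the rounds that its forecaster does not receive. The past determines which rounds these are. Since $z_t$ and $y_t$ are independent given $\mathcal F_t^-$, a bet on $\mu-y$ is a supermartingale. For a steered bet, the regret bound of exponential weights gives
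\[
\E\bigl[\langle\theta_t(z_t),y_t-z_t\rangle\mid\mathcal F_t^-\bigr]
=\frac1H\sum_{l=1}^H\langle\theta_t(z^l),\mu_t-z^l\rangle\le\sqrt{\frac{2\ln n}H}\le\frac1T .
\]
So $(1+1/T)^{-t}W_t$ is a supermartingale. In both cases Ville's inequality gives $\sup_tW_t\le4e/\delta$ with probability at least $1-\delta/4$.

\textbf{Step 2. The cell bet.}
For $|x|\le\alpha$, convexity gives $e^x\le\cosh\alpha+x\sinh(\alpha)/\alpha$. Since $\cosh\alpha\le e^{\alpha^2/2}$,
\begin{equation}\label{eq:cosh}
e^{x-\alpha^2/2}\le1+x\tanh(\alpha)/\alpha .
\end{equation}
Take $x=\eta_Ng(x_t)\langle\sigma,r_t\rangle$ and $\alpha=2\eta_N$. This shows that each term of the cell bet is a bet. Its function is $\frac12g(x_t)\tanh(2\eta_N)\sigma$ on the points whose cell has number $b$, and zero elsewhere.

Suppose the cell bet is at most $8e/\delta$. The term with $N=N_b$ and $\sigma=\sgn S_{b,g}(r)$ gives
\[
\eta_N\|S_{b,g}(r)\|-2m\le n\ln2+\ln(8eT^2|\barG|/\delta)\le m .
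\]
Hence $\|S_{b,g}(r)\|\le3\sqrt{mN_b}$.

\textbf{Step 3. The regression bet.}
Completing the square gives
\[
\Psi_t(r)=4\sum_{\tau\le t}\|r_\tau\|_2^2-\min_Q\Bigl\{\sum_{\tau\le t}\|Qz_\tau-z_\tau-2r_\tau\|_2^2+16\|Q\|_F^2\Bigr\}.
\]
Let $Q_{t-1}$ be the minimizer before round $t$. Put $h=z_t^\top(16\,\mathrm{Id}+\sum_{\tau<t}z_\tau z_\tau^\top)^{-1}z_t$ and $v=(Q_{t-1}z_t-z_t)/(1+h)$. By the recursive least squares identity, round $t$ raises the minimum by $\|Q_{t-1}z_t-z_t-2r_t\|_2^2/(1+h)$. Also $\Gamma_t-\Gamma_{t-1}=\ln(1+h)\ge h/(1+h)$ and $\|r_t\|_2^2\le2$. Therefore
\[
\Psi_t-\Psi_{t-1}=\frac{4h\|r_t\|_2^2}{1+h}+4\langle r_t,v\rangle-(1+h)\|v\|_2^2
\le8(\Gamma_t-\Gamma_{t-1})+4\langle r_t,v\rangle-\|v\|_2^2 .
\]
Apply \eqref{eq:cosh} with $x=\langle r_t,v\rangle/4$ and $\alpha=\sqrt2\|v\|_2/4$. The process is a bet with function $v\tanh(\alpha)/(4\alpha)$, read as zero when $v=0$. This vector depends only on the past and $z_t$, and its Euclidean norm is less than one. If the bet is at most $8e/\delta$, then $\Psi_t(r)\le8\Gamma_t+16L$.

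\textbf{Step 4. Union bound.}
Apply Step 1 to four bets: the two steered bets, the frame forecaster's cell bet on $\mu-y$, and the center forecaster's regression bet on $\mu-y$. When an average of two bets is at most $4e/\delta$, each is at most $8e/\delta$. Steps 2 and 3 now give (i) and (iii). Part (ii) follows by the triangle inequality.
\end{proof}

\paragraph{Runtime.}
We charge one operation for arithmetic, a comparison, $\exp$, $\log$, a square root, a group evaluation or a uniform draw. A round evaluates $\theta_t$ at $H$ points. In the cell bet, the average over $\sigma$ factors across coordinates: $\E_\sigma e^{\langle\sigma,w\rangle}=\prod_i\cosh w_i$, and inserting $\sigma_i$ multiplies this by $\tanh w_i$. This leaves $T^2|\barG|$ terms. Finding the cell of a point takes a matrix--vector product and polynomially many comparisons, since $M_j\le2T$. Unused cells are never listed. The remaining work consists of linear algebra, sums over pairs of past rounds or used cells, and the construction of $F$ below. All of it is polynomial.

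\section{Analysis of the frame forecaster}

\subsection{Frames}\label{app:frame}

We use the following result of \citet{ak}. Suppose that a compact set spans a $d$-dimensional space and has a linear optimization oracle. With polynomially many operations and oracle calls, one can find $d$ of its elements such that every element is a combination of them with coefficients in $[-2,2]$.

Apply this to the restrictions to $U$ of the functionals $\langle\zeta,\cdot\rangle$ with $\zeta\in[-1,1]^n$. The oracle for $u\in U$ returns $\zeta=\sgn u$. We obtain $\zeta_1,\dots,\zeta_d\in[-1,1]^n$ with $\|u\|\le2\sum_j|\langle\zeta_j,u\rangle|$ on $U$. The map $Fx=d^{-1/2}(\langle\zeta_j,x\rangle)_{j\le d}$ then satisfies \eqref{eq:F}, by Cauchy--Schwarz and $d<K$.

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
(i) Write $x=\sum_i\epsilon_iu_i+x'$ with $\|x'\|\le\gamma$. Then $\|x-Px\|=\|x'-Px'\|\le3K\gamma$, and $|f_j(x)|\le k\lambda_j+\gamma\le K\gamma M_j$.

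(ii) A cell is cut out of $\Delta$ by weak and strict linear inequalities, so it is convex. Let $z$ lie in a cell of level $h$, and put $x=z-a$. Every side of its sub-box has half-length $2^hK\gamma/T$. By \eqref{eq:F},
\[
\|Px-\hat x\|\le2K\sqrt K\cdot2^hK\gamma/T .
\]
Minimality of $h$ gives $2^h/T\le2\|x\|_*+1/T$. Adding $\|x-Px\|\le3K\gamma\|x\|_*$, we get
\[
\|z-(a+\hat x)\|\le7K^{5/2}\gamma(\|x\|_*+1/T).
\]
The vector $a+\hat x$ has coordinate sum one. If its negative part has mass $\beta$, then it is at distance $2\beta$ from $p_b$ and at distance at least $2\beta$ from every point of $\Delta$. So replacing it by $p_b$ at most doubles the distance to $z$.

(iii) Since $|f_j(z-a)|\le2$, only levels $h\le\lceil\log_2T\rceil$ occur. The number of cells is thus at most $(1+2d\lceil\log_2T\rceil)\prod_jM_j\le K^2\prod_jM_j$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with columns $Fu_i$. Moving each $u_i$ to its nearest point in $V_j$ gives a matrix of rank at most $j$, at Frobenius distance at most $\gamma\omega_j/2$. Hence $\sigma_{j+1}\le\gamma\omega_j/2$. Let $l$ be the number of indices $j$ with $\lambda_j>\gamma$. The product $\lambda_1\cdots\lambda_l$ is the volume spanned by $l$ of the columns, so it is at most $\sigma_1\cdots\sigma_l$. Therefore
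\[
\prod_jM_j\le\prod_{j\le l}\frac{2\lambda_j}\gamma\le\prod_{j<l}\omega_j .\qedhere
\]
\end{proof}

\subsection{Trials}\label{app:trial}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Write $D_j=D_j(I)$ and $\Phi=\Phi(I)$, and set
\[
\omega_j=\max\{1,D_j/\Phi\},\qquad\Pi=\Phi^2/(n|I|).
\]
The definition of $\Phi$ says that $\prod_{i<j}(D_i/\Phi)\le\Pi$ for every $j$. Since the $D_j$ are nonincreasing and $\Phi\le\max\{\sqrt{n|I|},2|I|\}$,
\begin{equation}\label{eq:Pi}
\prod_{j\ge0}\omega_j\le\Pi\le4T .
\end{equation}
Let the affine subspace $A_j$ attain $D_j$, and let $V_j$ be the linear subspace parallel to it. After any round of the trial that lies in $I$, define
\[
\nu=6\sum_b\sqrt{mN_b},\qquad X_j=\sum_b\max_{g\in\barG}\dist(Z_{b,g},V_j).
\]
These sums run over all cells used so far in the trial, and each $Z_{b,g}$ uses the anchor of its own epoch. Each generator is a signed sum of the final vectors $Z_b$ of one epoch, and different generators come from different epochs. So the generators present after this round satisfy
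\begin{equation}\label{eq:gen}
\sum_i\dist(u_i,V_j)\le X_j .
\end{equation}

\textbf{Step 1. Cell sums inherit the profile.}
We claim that
\begin{equation}\label{eq:X}
X_j\le3D_j+3\nu+2 .
\end{equation}
Let $a_t$ be the anchor in round $t$. Lemma~\ref{lem:event}(ii) gives $X_j\le\nu+\sum_t\dist(\mu_t-a_t,V_j)$. The first round of the trial contributes at most $2$ to the last sum. Every other round contributes at most $\dist(\mu_t,A_j)+\dist(a_t,A_j)$.

Phase $i\ge1$ has at most $2^i$ rounds, and its anchor averages the $2^{i-1}$ raw forecasts of phase $i-1$. By convexity of the distance to $A_j$,
\[
\sum_{t\in\text{phase }i}\dist(a_t,A_j)\le2\Bigl\|\sum_{t\in\text{phase }i-1}(z_t-\mu_t)\Bigr\|+2\sum_{t\in\text{phase }i-1}\dist(\mu_t,A_j).
\]
The rounds of each cell lie in one phase. So Lemma~\ref{lem:event}(ii), for the constant group, bounds the sum of the right side over $i$ by $2\nu+2D_j$. This proves \eqref{eq:X}.

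\textbf{Step 2. There are few cells.}
We show by induction that every epoch beginning in $I$ has at most $K^2\Pi$ cells. The first epoch has one. Suppose the bound holds through the current epoch. The trial has then used at most $2K^3\Pi$ cells. At each round of this epoch in $I$, Cauchy--Schwarz and \eqref{eq:X} give
\begin{equation}\label{eq:inv}
\nu\le6\sqrt{2K^3\Pi m|I|}\le9\Lambda\Phi,\qquad X_j\le32\Lambda\Phi\,\omega_j\le\gamma\omega_j/8 .
\end{equation}
By \eqref{eq:gen}, Lemma~\ref{lem:frame}(iii) and \eqref{eq:Pi}, the next epoch has at most $K^2\Pi$ cells if it begins in $I$. Thus \eqref{eq:inv} holds at every round of the trial in $I$.

\textbf{Step 3. There are few generators.}
Suppose that $k$ generators are present after a round in $I$, and let $\mathcal S$ be the set of their subset sums. Take two different subsets, and let $i$ be the last index at which they differ. Their sums differ by $\pm(u_i-\sum_{l<i}\epsilon_lu_l)$ with $\epsilon_l\in\{-1,0,1\}$. We have $\|u_i\|_*>1$ in the frame generated by $u_1,\dots,u_{i-1}$. By Lemma~\ref{lem:frame}(i), the two sums are more than $\gamma$ apart.

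For $h\ge0$, let $j_h$ be the number of indices $j\ge0$ with $\omega_j>2^{h+1}$. Then $\omega_{j_h}\le2^{h+1}$. By \eqref{eq:gen} and \eqref{eq:inv}, every point of $\mathcal S$ lies within $2^h\gamma/4$ of $V_{j_h}$. By \eqref{eq:Pi},
\begin{equation}\label{eq:jh}
\sum_{h\ge0}j_h\le\sum_{j\ge0}\log_2\omega_j\le K/4 .
\end{equation}
Let $\mathcal N_h$ be the least number of closed balls of radius $2^h\gamma$, centered in $\mathcal S$, that cover $\mathcal S$. Then $\mathcal N_0=2^k$, and $\mathcal N_h=1$ for large $h$.

Inside one ball of radius $2^{h+1}\gamma$ centered in $\mathcal S$, take a maximal set of points of $\mathcal S$ that are more than $2^h\gamma$ apart. Move these points and the center to their nearest points in $V_{j_h}$. The moved points are more than $\frac122^h\gamma$ apart, and they lie within $\frac522^h\gamma$ of the moved center. Comparing volumes in $V_{j_h}$ shows that there are at most $11^{j_h}$ of them. Hence $\mathcal N_h\le11^{j_h}\mathcal N_{h+1}$. By \eqref{eq:jh}, $2^k\le11^{K/4}<2^K$. The trial therefore does not reach $K$ generators in $I$.

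\textbf{Step 4. If no generator is added, the cell sums are small.}
Consider a round in $I$ that adds no generator, and let $b,b'$ range over the used cells of its epoch. Let $Y_b$ be a point of $V_{j_0}$ nearest to $Z_b$. By Lemma~\ref{lem:frame}(i) and \eqref{eq:inv},
\[
\sum_b\|Z_b-Y_b\|_*\le X_{j_0}/\gamma\le1/4 .
\]
The square matrix $G=(\xi_b(Y_{b'}))_{b,b'}$ has rank at most $j_0$. Since no generator was added, each of its rows has absolute sum at most $1+1/4$. So $G$ has at most $j_0$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $5/4$. Using \eqref{eq:jh},
\begin{equation}\label{eq:trace}
\sum_b\|Z_b\|_*=\sum_b\xi_b(Z_b)\le\operatorname{tr}G+\frac14\le\frac{5j_0+1}4\le K-1 .
\end{equation}

\textbf{Step 5. The error stays within its budget.}
Fix a cell $b$ and a group $g$ with $\sum_{t\in b}g(x_t)>0$. The $g$-weighted average of the raw forecasts in $b$ lies in $b$. Apply Lemma~\ref{lem:frame}(ii) to this average and multiply by the total weight:
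\[
\Bigl\|\sum_{t\in b}g(x_t)(z_t-p_b)\Bigr\|\le14K^{5/2}\gamma\,(\|Z_b\|_*+N_b/T).
\]
The inequality is trivial when the total weight is zero. In any epoch, only the latest round can have added a generator. Omitting that round changes the rounding term of \eqref{eq:split} by at most $2$, and \eqref{eq:trace} applies to the rounds that remain. So each epoch has rounding term at most $14K^{7/2}\gamma+2$. At every round in $I$, the error of the trial is at most
\[
\nu/2+2K(14K^{7/2}\gamma+2)\le30K^{9/2}\gamma .
\]
Together with Step 3, this shows that neither stopping condition is met in $I$.
\end{proof}

\section{Analysis of the center forecaster}\label{app:center}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Fix any time; sums run over the forecaster's rounds up to then. Let $A$ be the affine hull of $\mu_1,\dots,\mu_T$. Their linear span $V$ has dimension $s+1$, and $A$ consists of the points of $V$ with coordinate sum one. Put $\varepsilon_t=\dist(z_t,A)$.

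\textbf{Step 1. The raw forecasts stay near $A$.}
Let $Q$ be the orthogonal projection onto $V$, and let $X=\sum_t\|z_t-Qz_t\|_2^2$. Since $\mu_t\in V$, we have $\langle\mu_t-z_t,Qz_t-z_t\rangle=\|z_t-Qz_t\|_2^2$. Substituting $Q$ into both maxima in Lemma~\ref{lem:event}(iii) gives
\[
2X-32(s+1)\le16\Gamma+32L .
\]
The largest $s+1$ eigenvalues of $\sum_tz_tz_t^\top$ are at most $T$, and the others sum to at most $X$. Hence $\Gamma\le(s+1)\ln(1+T)+X/16$. It follows that $X\le80(s+1)L$.

The coordinate sum of $Qz_t$ differs from one by at most $\|z_t-Qz_t\|$. Correcting it by a multiple of $\mu_1$ gives a point of $A$, so $\varepsilon_t\le2\|z_t-Qz_t\|$. Thus
\[
\sum_t\varepsilon_t^2\le4nX\le\Xi:=320n(s+1)L .
\]

\textbf{Step 2. Scales and packings.}
A round has \emph{scale} $\rho\in\{2,1,\frac12,\dots\}$ if $\rho/2<\ell_t\le\rho$. A center has the scale of the round that created it.

Let $\alpha\in\{1/5,1/128\}$. Consider points of $\Delta$ that lie within $\alpha\rho$ of $A$ and are more than $\frac52\alpha\rho$ apart. Their nearest points in $A$ are more than $\alpha\rho/2$ apart and form a set of diameter at most $3$. By comparing volumes, there are at most $(C_1/\rho)^s$ of them, for a universal $C_1\ge1$.

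Put $w=C_1(m/T)^{1/(s+2)}$. Then $(C_1/w)^s\le Tw^2/m$, and $O(L)$ scales exceed $w$.

\textbf{Step 3. Rounding.}
Rounds of scale at most $w$ contribute at most $Tw$ to $\sum_t\ell_t$. A round of scale $\rho$ with $\varepsilon_t>\rho/128$ has $\ell_t\le128\varepsilon_t$, so all such rounds contribute at most $128\sqrt{T\Xi}$.

By Step 2, the raw forecasts of the remaining rounds of scale $\rho$ are covered by $(C_1/\rho)^s$ balls of radius $\rho/32$. Fix one ball. Once it contains a center, no later raw forecast in it has scale $\rho$. Its diameter is less than $\ell_t/8$ for every round of scale $\rho$. So the $\lceil4m/\rho^2\rceil$-th such round in the ball, if there is one, creates a center. The ball therefore accounts for at most $8m/\rho^2$ rounds of scale $\rho$, each with $\ell_t\le\rho$. Summing over $\rho>w$ gives at most $16m(C_1/w)^s/w\le16Tw$. Altogether,
\[
\sum_t\ell_t\le17Tw+128\sqrt{T\Xi}.
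\]

\textbf{Step 4. The number of centers.}
Centers of scale $\rho$ are more than $\rho/2$ apart. The balls of radius $\rho/8$ around them are disjoint, and each contains at least $m/\rho^2$ raw forecasts. So there are at most $T\rho^2/m$ such centers, and at most $2Tw^2/m$ over all scales $\rho\le w$.

Let $\rho>w$. By Step 2, at most $(C_1/\rho)^s$ centers of scale $\rho$ lie within $\rho/5$ of $A$. For any other center of that scale, every raw forecast in its ball has $\varepsilon_t>3\rho/40$. The ball then contributes at least $(3/40)^2m$ to $\sum_t\varepsilon_t^2$, so there are $O(\Xi/m)$ such centers. Summing over scales, the total number of centers is
\[
M=O(Tw^2/m+L+L\Xi/m).
\]

\textbf{Step 5. Conclusion.}
By \eqref{eq:split} and Cauchy--Schwarz, the error is at most
\[
3\sqrt{mMT}+\sum_t\ell_t=O\bigl(Tw+\sqrt{mLT}+\sqrt{L\Xi T}\bigr).
\]
Since $m\le2nL$, this is $O(Tw+L\sqrt{(s+1)nT})$.
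\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the instance of Section~\ref{sec:lower}, and let $E=\E\,\MC([T])$. Call round $t$ \emph{accurate} if $|p_{t,j}-\mu_{t,j}|<\epsilon/2$ for all $j\le d$. We twice use the following consequence of H\"older's inequality, valid for $X\ge0$ on any measure space:
\begin{equation}\label{eq:holder}
\int\sqrt X\ \ge\ \Bigl(\int X\Bigr)^{3/2}\Big/\Bigl(\int X^2\Bigr)^{1/2}.
\end{equation}

\textbf{Step 1. Inaccurate predictions are detected.}
Fix $j\le d$, and take $\sgn0=1$. For each $v\in\Delta$, the function $k_j\mapsto\sgn(\mu(k)_j-v_j)$ equals one minus twice the indicator of an initial segment. That segment is a disjoint union of dyadic intervals, at most one of each length. The indicator of a dyadic interval of length $m_j/2^h$ has coefficients $\pm2^{-h}$ on the $2^h$ Walsh functions of the leading $h$ bits, and zero on the others. So the Walsh coefficients $\beta_\chi(v)$ of the sign function satisfy
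\[
\sum_\chi\sup_v|\beta_\chi(v)|\le1+2(1+\log_2m_j)\le5\log_2m_j .
\]
The outcome $y_t$ is independent of $p_t$. Expanding the sign and applying \eqref{eq:chi} gives
\[
\E\sum_t|\mu_{t,j}-p_{t,j}|=\E\sum_t\sgn(\mu_{t,j}-p_{t,j})(y_{t,j}-p_{t,j})\le10E\log_2m_j .
\]
Summing over $j$, the expected number of inaccurate rounds is at most $20E\log_2(M)/\epsilon$. If it exceeds $T/2$, then $d\ge1$ and
\[
E\ge\frac{\phi}{320(d+1)\log_2M},
\]
which proves the theorem. From now on, assume that the expected number of accurate rounds is at least $T/2$.

\textbf{Step 2. Noise cannot cancel.}
Let $\chi$ be uniform in the four-wise independent family. For real numbers $\alpha_t$, the sum $\sum_t\chi(t)\alpha_t$ has second moment $\sum_t\alpha_t^2$ and fourth moment at most $3(\sum_t\alpha_t^2)^2$. By \eqref{eq:holder}, its mean absolute value is at least $(\sum_t\alpha_t^2/3)^{1/2}$. Averaging \eqref{eq:chi} over $\chi$ shows that, on every realization,
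\[
2\sqrt3\,\MC([T])\ge\sum_v\sum_{i=1}^n\Bigl(\sum_{t:p_t=v}(y_{t,i}-v_i)^2\Bigr)^{1/2}.
\]
Given the past and $p_t$, the event $|y_{t,i}-p_{t,i}|\ge1/2$ has probability at least $\min\{\mu_{t,i},1-\mu_{t,i}\}\ge1/(2n)$. Using auxiliary coins, choose a sub-event of conditional probability exactly $1/(2n)$, with indicator $B_{t,i}$. For each fixed $i$, these indicators are independent over $t$.

Let $X_{k,i}$ be the sum of $B_{t,i}$ over the accurate rounds with $k(t)=k$. A value $v$ can be accurate for at most one grid point. Since the square root is subadditive,
\[
4\sqrt3\,\MC([T])\ge\sum_{k,i}\sqrt{X_{k,i}} .
\]

\textbf{Step 3. Accurate predictions accumulate noise.}
Accuracy is decided before $y_t$ is drawn, so $\sum_{k,i}\E X_{k,i}\ge T/4$. Let grid point $k$ occur $T_k\le1+T/M$ times. Then $X_{k,i}$ is at most a binomial variable with mean $T_k/(2n)\le1+T^2/(2\phi^2)$. Using $\phi\le2T$,
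\[
\sum_{k,i}\E X_{k,i}^2\le\sum_{k,i}\frac{T_k}{2n}\Bigl(1+\frac{T_k}{2n}\Bigr)\le\frac T2\Bigl(2+\frac{T^2}{2\phi^2}\Bigr)\le\frac{9T^3}{\phi^2}.
\]
Apply \eqref{eq:holder} to the product of the probability measure and counting measure on pairs $(k,i)$. It gives $\sum_{k,i}\E\sqrt{X_{k,i}}\ge\phi/24$. Hence $E\ge\phi/(96\sqrt3)$, which proves the theorem in this case as well.
\end{proof}

\end{document}
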